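# Approximation Thresholds for Structural Stabilizability of Undirected Networks, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately the maximum dimension of the stabilizable subspace of an undirected network can be inferred from its topology in polynomial time, assuming NP ≠ RP. For every $\varepsilon>0$, we show that it is NP-hard, under randomized reductions, to distinguish $n$-state networks in which this dimension is at least $(1-\varepsilon)n$ from those in which it is at most $(1/2+\varepsilon)n$. This holds without inputs or self-loops, and with degrees bounded in terms of $\varepsilon$. Hence, unless NP = RP, the ratio $1/2$ given by a maximum matching is optimal, and the real weighted inertia bound of a graph has no constant-factor approximation. We then consider adding a limited number of actuators so as to maximize this dimension. We give a polynomial-time $3/4$-approximation that never evaluates the dimension. Unless NP = RP, this ratio is also optimal, and the optimal actuator-disabling attack cannot be approximated within a constant below $4/3$.

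## I. Introduction

Whether a network can be stabilized depends on its weights, but often only its topology is known. Structural systems theory asks what the topology alone permits. For controllability there are efficient answers: graph algorithms decide structural controllability [1] and compute the generic dimension of the controllable subspace [2].

Li, Chen, Pequito, Pappas and Preciado [3] developed the corresponding theory for stabilizability of undirected networks. They characterized structural stabilizability, and they measured partial stabilizability by the maximum dimension of the stabilizable subspace, denoted m-dim. They bounded m-dim from below using disjoint cycles and from above using independent sets. These bounds can differ by a factor of nearly two. They also gave a greedy $(1-1/e)$-approximation for adding actuators, which evaluates m-dim at every step. How well m-dim itself can be computed remained open.

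The same question arises in spectral graph theory. For a network without inputs or self-loops, $n$ minus m-dim is the least number of nonnegative eigenvalues of a weighted adjacency matrix. This is the weighted *inertia bound* on the independence number [4], [5]. It need not be tight [6], and it can be very far from tight [7]–[9]. Gao, Ma and Pikhurko [10] record its computational complexity as open. The complexity results in [11] concern a different problem, in which a polynomial is applied to a fixed matrix.

Hardness is known for neighboring parameters. Vertex cover is hard to approximate below a factor of two under the Unique Games Conjecture [12], and an unconditional proof has been announced [13]. Orthogonality dimension and minrank over finite fields are hard to approximate within any constant [14]. These results do not transfer to m-dim. For instance, a graph can need almost all of its vertices in a vertex cover while its m-dim is at most $3n/4$ [7].

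Our contributions are three-fold. First, we bound the signature of every weighting of certain networks built from bipartite blocks. Second, we use this bound to prove that, unless NP = RP, no polynomial-time algorithm estimates m-dim with a constant ratio above $1/2$. The ratio attained by the elementary lower bound in [3] is therefore the best possible. Third, we give a polynomial-time $3/4$-approximation for actuator recovery and prove it optimal under the same assumption. For the attack problem we obtain a hardness factor of $4/3$, but we do not determine its threshold.

Our construction hides edges behind low-rank perturbations, using matrices of the kind found in [15], [16]. Its analysis extends the scaling and moment method of Kwan and Wigderson [7]. We use Gurvits's capacity argument [17] to control eigenvalues near zero. The use of random high-girth instances and list decoding is in the spirit of [18].

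Section II states the problems, and Section III collects the tools. Sections IV and V contain the results, whose proofs are in the Appendix. Section VI gives examples, and Section VII concludes.

## II. Problem Formulations

We use the model of [3]:
$$\dot x=Ax+Bu,\qquad A=A^\top\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.$$
A *structural pair* $(\bar A,\bar B)$ marks each entry as a fixed zero or a free parameter $\star$, with $\bar A$ symmetric. A *realization* assigns real numbers, possibly zero, to the free parameters, keeping $A$ symmetric.

**Definition 1.** The *stabilizable subspace* of $(A,B)$ consists of the initial states from which some input achieves $x(t)\to0$. Its largest dimension over all realizations is $\text{m-dim}(\bar A,\bar B)$.

### A. Analysis of the Stabilizable Subspace

**Problem 1.** Given $(\bar A,\bar B)$, compute $\text{m-dim}(\bar A,\bar B)$.

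### B. Actuator-Attack and Recovery Problems

**Problem 2 (Attack).** Given $(\bar A,\bar B)$ and a budget $k$, delete at most $k$ columns of $\bar B$ so as to minimize m-dim.

**Problem 3 (Recovery).** Given $(\bar A,\bar B)$, a pattern $\bar B_{\rm can}$ with $m'$ candidate columns, and a budget $k$, choose $J\subseteq[m']$ with $|J|\le k$ so as to maximize
$$f(J)=\text{m-dim}(\bar A,[\bar B,\bar B_{\rm can}(J)]).$$

An $\alpha$-approximation for Problem 1 returns a number between $\alpha\cdot\text{m-dim}$ and m-dim. For Problems 2 and 3, it returns a feasible set whose value is at most, respectively at least, $\alpha$ times the optimum. It need not report that value. Our hardness results cover randomized algorithms that succeed with probability $2/3$. They assume NP ≠ RP, which is equivalent to NP ⊄ BPP.

## III. Preliminaries

### A. Matrices and Graphs

The *term rank*, t-rank, of a pattern is the largest number of $\star$-entries in distinct rows and columns. It is computed by bipartite matching. A connected component of the graph of $\bar A$ is *reached* if some input acts on one of its states.

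For a symmetric matrix $A$, let $n_+(A)$ and $n_-(A)$ count its positive and negative eigenvalues. Its *signature* is $\operatorname{sig}A=n_+(A)-n_-(A)$. Signature is invariant under congruence and additive under Schur complementation. Deleting a row and the corresponding column changes it by at most one.

A *realization* of a loopless graph $G$ is a real symmetric matrix supported on the edges of $G$. Without inputs, $\text{m-dim}(G)$ is the maximum of $n_-(A)$ over these realizations.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use the following facts.

**(F1)** [19] Let $M$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $d\le\operatorname{rank}M$. There are $d$ columns of $M$ such that the orthogonal projection $\Pi$ onto their span satisfies $\|M-\Pi M\|_F^2\le(d+1)\sum_{j>d}\sigma_j^2$.

**(F2)** Let $W_b$ be independent, centered, symmetric random matrices with $\|W_b\|\le1$. Then $\mathbb E\operatorname{tr}\exp(\sum_bW_b)\le\operatorname{tr}\exp(\sum_b\mathbb EW_b^2)$. This follows from [20, Lemma 3.4] and $e^W\preceq I+W+W^2$.

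**(F3)** [21] Let $I_1,I_2$ be independent sets of equal size in a matroid. There is a bijection $\pi:I_1\setminus I_2\to I_2\setminus I_1$ such that every set $I_1-j+\pi(j)$ is independent.

### B. Two-to-One Games

A *2-to-1 game* has left variables with labels in $[2q]$, right variables with labels in $[q]$, and a multiset of constraints. A constraint consists of a left variable $x$, a right variable $y$, and a two-to-one map $\pi:[2q]\to[q]$. It is satisfied if $\pi$ maps the label of $x$ to that of $y$. The *value* of the game is the largest fraction of constraints satisfied by one labeling.

**(F4)** [22], [23] For every $\delta>0$ there is $q$ such that it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

We may assume that all left variables have the same degree. Indeed, suppose there are $m$ constraints. Replace a left variable of degree $d$ by $d$ copies. Give each copy $m$ constraints, repeating each original constraint at most $\lceil m/d\rceil$ times. This at most doubles both errors $\delta$.

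## IV. Analysis of the Stabilizable Subspace

We first record what a matching achieves. We then construct networks on which no efficient algorithm can do better, unless NP = RP.

### A. A Polynomial-Time Estimate

For a component $C$ of the graph of $\bar A$, put
$$\rho_C=\text{t-rank}(\bar A_C),\qquad \omega_C=\rho_C-\text{m-dim}(\bar A_C,0).$$
The next lemma is essentially contained in [3].

**Lemma 1.** *We have $0\le\omega_C\le\rho_C/2$ and*
$$\text{m-dim}(\bar A,\bar B)=\text{t-rank}([\bar A,\bar B])-\sum_{C\text{ not reached}}\omega_C.$$
*In particular, $\frac12\text{t-rank}([\bar A,\bar B])$ is a $1/2$-approximation for Problem 1.*

### B. Networks with Hidden Links

A $(g,\eta)$-*mask* of order $D$ is a real symmetric $D\times D$ matrix with unit diagonal and rank at most $\eta D$, whose off-diagonal support graph has no odd cycle of length at most $g$. Such matrices are known [15], [16]. We include a short construction for completeness.

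**Lemma 2.** *A $(g,\eta)$-mask exists for every integer $g\ge3$ and every $\eta\in(0,1)$.*

Given a mask $K$, let $K_\ell$ be the leading $\ell\times\ell$ submatrix of $K\oplus K\oplus\cdots$. Then
$$\operatorname{rank}K_\ell\le\eta(\ell+D).\tag{1}$$

**Definition 2 (Layout).** Fix a triangle-free graph $F$. A *layout* on a vertex set $V$ is a family of possibly overlapping copies of $F$ in $V$, called *groups*. The edges of the groups are called *links*, and each link is assigned to a *block*. The *incidence graph* has the vertices, groups and blocks as its nodes. It joins each group to its vertices and, once for each of its links, to the block of that link.

We count parallel edges as cycles of length two, and we require the incidence graph to have girth greater than four. Then the links $u_1v_1,\dots,u_\ell v_\ell$ of a block $b$ are disjoint and come from different groups. Let $V_b$ be the set of their endpoints.

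Given a $(g,\eta)$-mask $K$, define a bipartite graph $\Gamma_b$ on $V_b$ by
$$u_i\sim v_j\iff i\ne j\ \text{ and }\ [K_\ell]_{ij}\ne0.$$
The *network of the layout* is $G=\bigcup_b\Gamma_b$, with vertex set $V$.

The two ends of a link are at distance greater than $g$ in $\Gamma_b$, since a path between them gives an odd closed walk in the graph of the mask. Nevertheless, by (1), any weighting of the links of $b$ differs from a weighting of $\Gamma_b$ by a matrix of small rank. A block can thus imitate all of its links, at a small cost in negative eigenvalues.

The next two results limit what else a weighting can do.

**Lemma 3.** *Suppose the incidence graph has girth greater than $8h$, and let $2\le p\le2h$. Let $v_1,\dots,v_p$ be distinct vertices and $b_1,\dots,b_p$ blocks, with $v_{i-1},v_i\in V_{b_i}$ and $b_i\ne b_{i+1}$ for all $i$ modulo $p$. Then there are three indices $i$ for which $v_{i-1}v_i$ is a link of $b_i$, and these three links belong to one group. In particular, two blocks share at most one vertex.*

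For a set $S$ of blocks, let $Z(S)\subseteq V$ be the union of the groups that have at least three links in blocks of $S$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and integer $r\ge1$, there is an integer $h=h(\varepsilon,r)\ge1$ with the following property. Let $G$ be the network of an $n$-vertex layout whose incidence graph has girth greater than $8h$, built with a $(g,\eta)$-mask with $g\ge10rh$. For every realization $A$ of $G$, there is a set $S$ of at most $3n/r$ blocks such that*
$$|\operatorname{sig}A|\le2|Z(S)|+4\varepsilon n.$$

**Remark 1.** The weights of $A$ may have arbitrarily different magnitudes. Moreover, $h$ does not depend on $F$, the order of the mask, or the degrees of $G$. This allows us to choose the mask and the game after $h$.

### C. Computational Complexity of Problem 1

We now let blocks represent labels in a game. A good labeling selects a small set of blocks that imitates disjoint groups covering almost all vertices. If no good labeling exists, then $Z(S)$ is small for every small $S$.

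**Theorem 2.** *For every $\varepsilon>0$ there are a constant $\Delta$ and a randomized polynomial-time map from Boolean formulas to loopless graphs $G$ of maximum degree at most $\Delta$ such that, with probability at least $0.9$ and with $n=|V(G)|$:*

1. *if the formula is satisfiable, then $\text{m-dim}(G)\ge(1-\varepsilon)n$;*
2. *if it is unsatisfiable, then $\text{m-dim}(G)\le(1/2+\varepsilon)n$.*

The real weighted inertia bound is $n-\text{m-dim}(G)$. It is at most $\varepsilon n$ in the first case and at least $(1/2-\varepsilon)n$ in the second. Together with Lemma 1, this gives the following.

**Corollary 1.** *Unless NP = RP, the best constant approximation ratio achievable in polynomial time for Problem 1 is exactly $1/2$, and the real weighted inertia bound has no polynomial-time constant-factor approximation.*

## V. Actuator-Attack and Recovery Problems

### A. Computational Complexity of Problems 2 and 3

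Choosing good actuators could be easier than evaluating them. The gap in Theorem 2 limits the former task as well.

**Theorem 3.** *Unless NP = RP, Problem 2 has no polynomial-time $\alpha$-approximation for a constant $\alpha<4/3$, and Problem 3 has none for a constant $\alpha>3/4$. Both statements hold with two actuators to choose from and budget $k=1$.*

**Remark 2.** For $k=1$, the greedy algorithm in [3] is exact. It therefore has no polynomial-time implementation unless NP = RP.

### B. Solution to Problem 3

By Lemma 1, the only quantities in Problem 3 that are hard to compute are the numbers $\omega_C\in[0,\rho_C/2]$. We replace each by the midpoint of its range. Define
$$\rho(J)=\text{t-rank}([\bar A,\bar B,\bar B_{\rm can}(J)]),\qquad \Phi(J)=\rho(J)+\frac14\sum_{C\text{ reached under }J}\rho_C.$$
Here the reached components include those reached by $\bar B$. We run local search on $\Phi$ instead of $f$, as in non-oblivious local search [24].

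> **Algorithm 1.** Approximation for Problem 3
>
> 1. Choose any $J\subseteq[m']$ with $|J|=\min\{k,m'\}$.
> 2. While some $j\in J$ and $j'\notin J$ satisfy $\Phi(J-j+j')>\Phi(J)$, replace $J$ by $J-j+j'$.
> 3. Return $J$.

**Theorem 4.** *Algorithm 1 runs in polynomial time and returns a $3/4$-approximation for Problem 3.*

By Theorem 3, this ratio is optimal unless NP = RP.

## VI. Illustrative Examples

### A. Hiding Links

Take ten disjoint triangles $a_ib_ic_i$ with unit weights. Their adjacency matrix has $20$ negative eigenvalues. Subtract $1$ from the weight of every pair $a_ib_j$, including the pairs with $i=j$. The result is a realization of the triangle-free graph $G$ with edges $a_ic_i$, $b_ic_i$, and $a_ib_j$ for $i\ne j$.

The perturbation has one positive eigenvalue, so $\text{m-dim}(G)\ge19$. The independent set $\{a_1,b_1,c_2,\dots,c_{10}\}$ gives $\text{m-dim}(G)\le30-11=19$. Since $G$ has no triangles, the cycle bound of [3] gives at most $\frac35\cdot30=18$. Thus $G$ retains almost all the stable modes of ten triangles without containing any of them.

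### B. Recovery

Let the components be a complete graph and a cycle, each on $2p\ge4$ vertices. Each has one candidate actuator, and $k=1$. Without inputs, their values of m-dim are $2p-1$ and $p$. Actuating the cycle gives $4p-1$, whereas actuating the complete graph gives $3p$.

The potential $\Phi$ is the same for both choices, and $3p/(4p-1)\to3/4$. The proof of Theorem 3 replaces these two components by networks that cannot be told apart efficiently.

## VII. Conclusion

Assuming NP ≠ RP, the optimal polynomial-time ratios are $1/2$ for the maximum dimension of the stabilizable subspace and $3/4$ for actuator recovery. Our reduction is randomized, and it would be of interest to obtain the same results from P ≠ NP. We also leave open the exact threshold for the attack problem and the corresponding questions for directed networks.

## Appendix

### Proof of Lemma 1

By [3, Lemma 4, Theorem 2 and its proof], m-dim is the term rank of the reached part of $[\bar A,\bar B]$ plus the m-dim of the unreached part. Both term rank and m-dim are additive over the unreached components, which gives the formula. Since rank is at most term rank, $\omega_C\ge0$.

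A set of $\rho_C$ free entries in distinct rows and columns forms vertex-disjoint directed paths and cycles with $\rho_C$ arcs in total. A path or even cycle with $j$ arcs contains at least $j/2$ disjoint edges, and each supplies one negative eigenvalue. An odd cycle of length $j$ with unit weights, including a loop, has a nonsingular matrix. That matrix or its negative has more than $j/2$ negative eigenvalues. Hence $\omega_C\le\rho_C/2$. ∎

### Proof of Lemma 2

Let $d$ be a multiple of $2g$, and put $d'=d/2-d/(2g)$. Index $K$ by the $D=2^{d-1}$ vectors of even weight in $\{0,1\}^d$. Using Hamming distance, set
$$K_{xy}=\prod_{j=1}^{d'}\Big(1-\frac{\operatorname{dist}(x,y)}{2j}\Big).$$
Each row is a polynomial in $y$ of degree at most $d'$. Thus
$$\operatorname{rank}K\le\sum_{j\le d'}\binom dj\le2^de^{-d/(2g^2)},$$
which is at most $\eta D$ for large $d$.

If $x\ne y$ and $K_{xy}\ne0$, then $x$ and $y$ agree in fewer than $d/g$ coordinates. Along an odd closed walk, every coordinate is unchanged in at least one step. Such a walk therefore has more than $g$ steps. ∎

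### Proof of Lemma 3

Let $c_i$ and $c_i'$ be the groups of the links of $b_i$ that contain $v_{i-1}$ and $v_i$, respectively. If $c_i=c_i'$, then $v_{i-1}v_i$ is a link of $b_i$, because a block has at most one link from each group. The closed walk
$$v_0,c_1,b_1,c_1',v_1,\dots,c_p,b_p,c_p',v_p$$
in the incidence graph has length at most $8h$, so its edges form a tree.

Suppose the tree contains only one group. Then every $v_{i-1}v_i$ is a link of that group in $b_i$. A link has only one block, so $p\ge3$ and we are done.

Otherwise, root the tree at a group. Let $c$ be a deepest group and $z$ its parent. All children of $c$ are leaves. Some part of the walk goes from $z$ to $c$, visits only $c$ and its children, and returns to $z$. This part misses the root, so $z$ occurs twice in the cyclic walk. As the $v_i$ are distinct, $z$ is a block.

Write these occurrences as $z=b_i=b_j$, where $i+2\le j<i+p$. Then $v_i,\dots,v_{j-1}$ is a path of links of $c$, assigned to $b_{i+1},\dots,b_{j-1}$. It joins the two ends of the link of $c$ in $z$. The path is not that link itself, since $b_{i+1}\ne z$. As $F$ is triangle-free, the path has at least three links.

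The conclusion is impossible for $p=2$, which proves the last assertion. ∎

### Two auxiliary lemmas

For a polynomial $P(x,y)$ with nonnegative coefficients, define its *capacity* by
$$\operatorname{cap}P=\inf_{x,y>0}\frac{P(x,y)}{\prod_vx_vy_v}.$$
The first lemma is a form of Gurvits's inequality [17].

**Lemma 4.** *Suppose $P$ has $2n$ variables and does not vanish when all $\operatorname{Im}x_v>0$ and all $\operatorname{Im}y_v<0$. Then the coefficient of $\prod_vx_vy_v$ is at least $e^{-2n}\operatorname{cap}P$.*

*Proof.* Differentiating, or substituting a real number for a variable, preserves the nonvanishing property or gives the zero polynomial. This is [25, Lemma 2.4], applied to $P(x,-y)$. Hence fixing all variables but one at positive values gives either zero or a real-rooted polynomial $p(z)$ with nonnegative coefficients.

We claim that $p'(0)\ge e^{-1}\inf_{z>0}p(z)/z$. If $p(0)>0$, factoring $p$ gives $p(z)\le p(0)\exp(zp'(0)/p(0))$, and minimizing this bound divided by $z$ proves the claim. If $p(0)=0$, let $z\to0$.

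Thus extracting the linear coefficient in one variable reduces the capacity, taken over the remaining variables, by a factor of at most $e$. Repeat this $2n$ times. ∎

**Lemma 5.** *For all $\varepsilon,\lambda,\beta>0$ there is $h\ge1$ with the following property. Let $\mu,\mu'$ be positive measures on $\mathbb R$, with $\mu'$ symmetric about zero. Suppose their moments of orders $0,\dots,2h$ agree, and $\int x^{2j}d\mu\le20(2j)!\,\beta^{2j}$ for $0\le j\le h$. Then*
$$\Big|\int\operatorname{sgn}x\,d\mu\Big|\le\mu'([-\lambda,\lambda])+\varepsilon.$$

*Proof.* Suppose there are counterexamples $\mu_h,\mu'_h$ for every $h$. By the moment bounds, both sequences converge weakly along a subsequence, and all their moments converge to those of the limits. The limits have equal moments and integrate $\cosh(x/(2\beta))$. They are therefore equal.

Let $\psi(x)=\max\{-1,\min\{1,x/\lambda\}\}$, and define
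$$\Psi(\mu)=\Big|\int\psi\,d\mu\Big|+\int(1-|\psi|)\,d\mu.$$
Then $\Psi(\mu_h)-\Psi(\mu_h')\to0$ along the subsequence. But $|\int\operatorname{sgn}x\,d\mu_h|\le\Psi(\mu_h)$ and $\Psi(\mu'_h)\le\mu_h'([-\lambda,\lambda])$, a contradiction. ∎

### Proof of Theorem 1

Set
$$c_0=6(r+5),\qquad\beta=\max\{r+2,\sqrt{c_0/\varepsilon}\},\qquad\lambda=e^{-(c_0+2)/\varepsilon},$$
and take $h$ from Lemma 5.

We may assume $A\ne0$. Replace $A$ by a nonsingular principal submatrix of order $\operatorname{rank}A\le n$, which has the same signature. Write $A=\sum_bX_b$, where $X_b$ is symmetric and supported on $\Gamma_b$.

*Step 1: Scaling.* By the Cauchy–Binet formula,
$$P(x,y):=\prod_b\det\big(I+\operatorname{diag}(x)X_b\operatorname{diag}(y)X_b\big)=\prod_b\sum_{|I|=|J|}\det(X_b[I,J])^2x^Iy^J,$$
where $x^I=\prod_{v\in I}x_v$. If $\operatorname{Im}x>0$ and $\operatorname{Im}y<0$, the matrix $\operatorname{diag}(x)^{-1}+X_b\operatorname{diag}(y)X_b$ has negative definite imaginary part. It is therefore nonsingular, so Lemma 4 applies to $P$.

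Let $\Xi_b,\Xi_b'$ be diagonal matrices of independent uniform signs. Denote the collection of signs by $s$, and put $A(s)=\sum_b\Xi_bX_b\Xi_b'$. Expand $\det A(s)$ over partitions $(I_b)$ of the rows and $(J_b)$ of the columns. Each term is $\pm\prod_b\det X_b[I_b,J_b]$ times a different product of distinct signs.

It follows that $\mathbb E\det A(s)^2$ is the coefficient of $\prod_vx_vy_v$ in $P$. This coefficient is positive because $\det A\ne0$. Hence $\operatorname{cap}P>0$.

Since $P(x,y)=P(y,x)$, the Cauchy–Schwarz inequality gives $P(\sqrt{xy},\sqrt{xy})\le P(x,y)$, with operations taken coordinatewise. So some point $(x,x)$ attains the capacity within a factor of two. Apply the congruence by $\operatorname{diag}(x)^{1/2}$ to $A$ and to all $X_b$. We may now assume
$$P(\mathbf1,\mathbf1)\le2\operatorname{cap}P.\tag{2}$$

Put $p_{bv}=[X_b^2(I+X_b^2)^{-1}]_{vv}$. Changing the single variable $x_v$ from $1$ to $1/2$ multiplies $P(\mathbf1,\mathbf1)$ by $\prod_b(1-p_{bv}/2)$. By (2), this factor is at least $1/4$. Therefore $\sum_bp_{bv}\le2\log4<3$.

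Let $M_b$ be the weighted biadjacency matrix of $X_b$, with singular values $\sigma_{bj}$. Define $\tau_b=\sum_j\min\{\sigma_{bj}^2,1\}$. Then $\tau_b\le\sum_vp_{bv}$, so $\sum_b\tau_b\le3n$. We take
$$S=\{b:\tau_b>r\},$$
which has at most $3n/r$ elements. By Lemma 4 and (2), some choice of signs $s^*$ satisfies
$$|\det A(s^*)|\ge e^{-2n}\prod_{b,j}(1+\sigma_{bj}^2).\tag{3}$$

*Step 2: Replacing large singular values.* Let $d_b\le\tau_b$ be the number of $\sigma_{bj}$ that exceed $1$. For $b\in S$, let $\Pi_b$ project orthogonally onto the top $d_b$ left singular vectors of $M_b$. For $b\notin S$, let it project onto the span of the $d_b\le r$ columns given by (F1). In both cases,
$$\|M_b-\Pi_bM_b\|_F^2\le(r+1)\tau_b.$$

Take a singular value decomposition of $\Pi_bM_b$. Its singular values satisfy $\nu_{bj}\le\sigma_{bj}$. Let $U_b\operatorname{diag}(\nu_{bj})Q_b^\top$ be the part with $\nu_{bj}>1$, and put
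$$M_b'=M_b-U_b\operatorname{diag}(\nu_{bj})Q_b^\top.$$
Then $\|M_b'\|_F^2\le(r+2)\tau_b$. For $b\notin S$ this gives $\|M_b'\|\le r+1$, while for $b\in S$ we have $\|M_b'\|\le1$.

Add two new nodes to $b$ for each $\nu_{bj}>1$. Let $Y_b$ be the symmetric matrix of the weighted bipartite graph with biadjacency matrix
$$\begin{bmatrix}M_b'&U_b\\Q_b^\top&-\operatorname{diag}(1/\nu_{bj})\end{bmatrix}.$$
The principal submatrix of $Y_b$ on the new nodes has signature zero, and its Schur complement is $X_b$. Hence $H=\sum_bY_b$ satisfies $\operatorname{sig}H=\operatorname{sig}A$.

By Lemma 3, the $Y_b$ have disjoint edge sets. The order of $H$ is at most $7n$, and
$$\|Y_b\|\le r+2,\qquad\|H\|_F^2\le\sum_b2(r+5)\tau_b\le c_0n.\tag{4}$$

Extend the signs to the new nodes, and put $H(s)=\sum_b\Xi_bY_b\Xi'_b$. Its submatrix on the new nodes has determinant $\pm\prod_{\nu_{bj}>1}\nu_{bj}^{-2}$ and Schur complement $A(s)$. Thus (3) gives $|\det H(s^*)|\ge e^{-2n}$.

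By (4), the logarithms of the singular values of $H(s^*)$ that exceed $1$ sum to at most $c_0n$. By the choice of $\lambda$,
$$H(s^*)\text{ has at most }\varepsilon n\text{ singular values in }[0,\lambda].\tag{5}$$

*Step 3: Blocks outside $S$ remain local.* Fix $b\notin S$, and regard its chosen columns as vertices of $\Gamma_b$. Consider the subgraph of $\Gamma_b$ induced by all vertices within distance two of them. Call its components *clusters*. A shortest path in a cluster has at most five vertices within distance two of any one chosen vertex. So each cluster has diameter less than $5r$.

Each chosen column is supported on the neighbors of its vertex. Hence $\Pi_b$ is block diagonal over the clusters and vanishes outside these neighbors. It follows that every nonzero entry of $\Pi_bM_b$ joins two vertices of one cluster.

We take the decomposition in Step 2 cluster by cluster. Associate each new node with a vertex of its cluster. Every edge of $Y_b$ then joins nodes whose associated vertices are within distance $5r$ in $\Gamma_b$. Since $g\ge10rh$, no path of length at most $2h$ in $Y_b$ joins the two ends of a link of $b$.

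*Step 4: Moments.* Delete from $H$ the vertices of $Z(S)$ and all nodes whose rows have squared norm greater than $c_0/\varepsilon$. By (4), the number of deleted nodes is $z\le|Z(S)|+\varepsilon n$. Denote the remaining matrices by $H^\circ$, $H^\circ(s)$ and $Y_b^\circ$.

We claim that every cycle of length at most $2h$ in the graph of $H^\circ$ lies in one block. Otherwise, cut the cycle at the nodes where the block changes. These are original vertices. Lemma 3 gives three links of one group, and the ends of each are joined by a path of length at most $2h$ in the corresponding $Y_b$. By Step 3, their blocks lie in $S$. The group was therefore deleted, a contradiction.

Now consider a closed walk of length at most $2h$. The subgraph that it traces is bipartite, since each of its cycles lies in a bipartite block. So the walk has even length, and each node occurs only at even positions or only at odd positions.

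The edges traversed an odd number of times decompose into cycles, each within one block. Thus, at each node, the walk has an even number of incident steps in each block. All signs therefore cancel when we expand the trace of a power of $H^\circ(s)H^\circ(s)^\top$. For every $s$ and $1\le j\le h$, we obtain
$$\operatorname{tr}(H^\circ)^{2j-1}=0,\qquad\operatorname{tr}(H^\circ)^{2j}=\operatorname{tr}\big(H^\circ(s)H^\circ(s)^\top\big)^j.\tag{6}$$

Apply (F2), with uniformly random signs on all nodes, to
$$W_b=\frac1\beta\begin{bmatrix}0&\Xi_bY_b^\circ\Xi_b'\\\Xi_b'Y_b^\circ\Xi_b&0\end{bmatrix}.$$
The matrix $\sum_b\mathbb EW_b^2$ is diagonal. Its entries are the squared row norms of $H^\circ$ divided by $\beta^2$, so they are at most $1$. Hence $\mathbb E\operatorname{tr}\exp(\sum_bW_b)\le14en$.

In the expansion of this exponential, odd powers have trace zero and even powers have nonnegative trace. Using (6), we get
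$$\operatorname{tr}(H^\circ)^{2j}\le20n\,(2j)!\,\beta^{2j}\qquad(0\le j\le h).\tag{7}$$

*Step 5: The signature.* Let $\mu$ place mass $1/n$ at each eigenvalue of $H^\circ$. Let $\mu'$ place mass $1/(2n)$ at each of $\pm\sigma$, for every singular value $\sigma$ of $H^\circ(s^*)$. By (6) and (7), Lemma 5 applies to these measures.

Deleting $z$ rows and columns lowers the order by $z$. By interlacing, it lowers the number of singular values above $\lambda$ by at most $2z$. So (5) gives $n\mu'([-\lambda,\lambda])\le\varepsilon n+z$. Therefore
$$|\operatorname{sig}A|\le|\operatorname{sig}H^\circ|+z\le2z+2\varepsilon n\le2|Z(S)|+4\varepsilon n.\qquad∎$$

### Proof of Theorem 2

We prove the statement with $6\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Choose constants in the following order.

1. Let $K^0$ be a $(3,\varepsilon)$-mask, of order $t$. Let $F$ be its off-diagonal support graph, with $R$ edges. Then $F$ is triangle-free, and its realization $K^0-I$ has at least $(1-\varepsilon)t$ negative eigenvalues.
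2. Put $r=\lceil12t/\varepsilon\rceil$, and take $h=h(\varepsilon,r)$ from Theorem 1.
3. Let $K$ be a $(10rh,\varepsilon/R)$-mask, of order $D$.
4. Put $\gamma=(2DR)^{-2}$, $L=tD/(\gamma\varepsilon)$ and $\delta=\varepsilon/(RL)^2$.

By (F4), we can map the formula to a 2-to-1 game with equal left degrees. Its value is at least $1-\delta$ if the formula is satisfiable, and at most $\delta$ otherwise.

*Construction.* A *test* $\theta$ consists of a left variable $x$ and an ordered list of $R$ constraints at $x$, with repetition allowed. Write $y_i$ and $\pi_i$ for the right variable and the map of its $i$th constraint. Let $T$ be the number of tests, which is polynomial in the size of the game. Let $w_y$ count the pairs $(\theta,i)$ with $y_i=y$, so that $\sum_yw_y=RT$.

Let $N$ be a sufficiently large constant multiple of $T^{8h}$. Build a layout as follows.

- For each right variable $y$ and label $a'\in[q]$, create $Nw_y$ blocks of *type* $(y,a')$.
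- For each test $\theta$, create a separate set $V_\theta$ of $tDN$ vertices. Thus $n=tDNT$.
- For each $\theta$ and $a\in[2q]$, arrange $V_\theta$ uniformly at random into $DN$ disjoint copies of $F$. These are the groups of type $(\theta,a)$.
- Assign the $i$th link of each such group to a uniformly random block of type $(y_i,\pi_i(a))$.

All these choices are independent. Exactly $2DNw_y$ links go to the blocks of each type $(y,a')$.

Delete every group that lies on a cycle of length at most $8h$ in the incidence graph, keeping its vertices. Let $G$ be the network of the remaining layout, built with $K$. It is computed in polynomial time and has maximum degree at most $2qtD$.

Before the deletion, the incidence graph has $O(NT)$ nodes. Any $j\le8h$ prescribed incidences, each of a vertex with a group or of a link with a block, occur together with probability $O(N^{-j})$. The expected number of deleted groups is therefore $O(T^{8h})$. With probability at least $0.9$, at most $\varepsilon n/t$ groups are deleted.

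*Satisfiable case.* Assume that at most $\varepsilon n/t$ groups are deleted. Let $\chi$ be a labeling that satisfies a fraction at least $1-\delta$ of the constraints. It satisfies all $R$ constraints of a fraction at least $1-R\delta\ge1-\varepsilon$ of the tests. For each such test, select the remaining groups of type $(\theta,\chi(x))$.

The selected groups are disjoint and cover at least $(1-2\varepsilon)n$ vertices. Placing $K^0-I$ on each gives a matrix $A_0$ with $n_-(A_0)\ge(1-3\varepsilon)n$.

All selected links lie in blocks of the types $(y,\chi(y))$. There are $NRT$ such blocks, with at most $2DNRT$ links in total. Consider one of them, $b$, with links $u_1v_1,\dots,u_\ell v_\ell$. Let $a_i$ be the weight of its $i$th link if that link is selected, and zero otherwise. Put
$$E_b=\sum_{i,j}a_i[K_\ell]_{ij}\big(e_{u_i}e_{v_j}^\top+e_{v_j}e_{u_i}^\top\big).$$
Summed over these blocks, the terms with $i=j$ give $A_0$. The other terms are supported on $G$. So $A=A_0-\sum_bE_b$ is a realization of $G$.

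Each $-E_b$ has at most $\operatorname{rank}K_\ell$ positive eigenvalues. By (1),
$$n_-(A)\ge n_-(A_0)-\frac{\varepsilon}{R}\cdot3DNRT\ge(1-6\varepsilon)n.$$

*Unsatisfiable case.* We show that, with probability at least $0.9$,
$$|Z(S)|\le4\varepsilon n\quad\text{for every }S\text{ with }|S|\le3n/r.\tag{8}$$
Theorem 1 then gives $|\operatorname{sig}A|\le12\varepsilon n$, and hence $n_-(A)\le(1/2+6\varepsilon)n$, for every realization $A$. Deleting groups can only shrink $Z(S)$, so we work with the layout before deletion.

The *density* of a block type is the fraction of its blocks that lie in $S$. Call the type *dense* if its density exceeds $\gamma$, and *sparse* otherwise. A group with three links in $S$ has two of them in dense types or two of them in sparse types.

*Dense types.* Let $\mathcal L_y$ be the set of labels $a'$ for which $(y,a')$ is dense. Then
$$\gamma N\sum_yw_y|\mathcal L_y|\le|S|\le n.$$
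So the average of $\sum_i|\mathcal L_{y_i}|$ over all tests is at most $tD/\gamma$. At most a fraction $\varepsilon$ of the tests have a list longer than $L$.

Choose a random left variable and two independent random constraints at it. Call the pair *consistent* if both lists have size at most $L$ and some left label is mapped into each list by the respective constraint. Let $p$ be the probability of this event.

Label each right variable by a random element of its list. Independently, label each left variable by choosing a random constraint at it, a random element of the corresponding list, and a random preimage of that element. Use arbitrary labels when a list is empty. This labeling satisfies an expected fraction at least $p/(2L^2)$ of the constraints. Hence $p\le2L^2\delta$.

At most a fraction $\binom R2p\le\varepsilon$ of the tests contain a consistent pair. If a group has two links in dense types, its test has a list longer than $L$ or a consistent pair. Such groups therefore cover at most $2\varepsilon n$ vertices.

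*Sparse types.* Let $e^\Lambda$ be ten times the number of possible vectors of densities. Then $\Lambda=O(T\log(NT))$, so $t\Lambda\le\varepsilon n$ by the choice of $N$. We claim that the following holds with probability at least $0.9$: for every set $S$ with no dense type, at most $4|S|+\Lambda$ groups have two or more links in $S$.

Fix such a set $S$. For a block $b\in S$ whose type has density $f$, put $\phi_b=\log(1/f)\ge2$. For a group $c$ with at least two links in $S$, let $\phi_c$ be the second smallest of the values $\phi_b$ over these links, counted with multiplicity. For the other groups, put $\phi_c=0$.

Suppose the links of $c$ go to types with densities $f_1,\dots,f_R$. Omitting pairs that contain a zero density, we have
$$\mathbb Ee^{\phi_c/2}\le1+\sum_{i<j}\frac{f_if_j}{\sqrt{\min\{f_i,f_j\}}}\le1+R\sqrt\gamma\sum_if_i.$$
The sum of $\sum_if_i$ over all groups is $2D|S|$. Independence and the choice of $\gamma$ give $\mathbb E\exp(\frac12\sum_c\phi_c)\le e^{|S|}$. By Markov's inequality, the bound
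$$\sum_c\phi_c\le4\sum_{b\in S}\phi_b+2\Lambda\tag{9}$$
fails with probability at most $\exp(|S|-2\sum_b\phi_b-\Lambda)$.

Since $\binom mj\le(em/j)^j$, at most $\exp(|S|+\sum_b\phi_b)$ sets have the same densities as $S$. As $\phi_b\ge2$, the probability that (9) fails for any of them is at most $e^{-\Lambda}$. Thus, with probability at least $0.9$, (9) holds for all sets with no dense type.

On this event, apply (9) to the set $\{b\in S:\phi_b\le\xi\}$, for $\xi\ge2$. This restriction discards whole types and leaves the other densities unchanged. Hence
$$\sum_{c:\,0<\phi_c\le\xi}\phi_c\le4\sum_{b\in S:\,\phi_b\le\xi}\phi_b+2\Lambda.$$
Multiply by $\xi^{-2}$ and integrate over $\xi\ge2$. Each group with $\phi_c>0$ contributes $1$ on the left, and the right side becomes $4|S|+\Lambda$. This proves the claim.

Finally, let $S$ be any set with $|S|\le3n/r$. Apply the claim to the part of $S$ in sparse types, and add the bound for dense types. We obtain
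$$|Z(S)|\le2\varepsilon n+t(12n/r+\Lambda)\le4\varepsilon n,$$
which is (8). ∎

### Proof of Theorem 3

Given two formulas, apply Theorem 2 independently to obtain graphs $G_0$ and $G_1$. If $\text{t-rank}(G_i)<(1-\varepsilon)|V(G_i)|$, replace $G_i$ by a single edge. This preserves both conclusions of Theorem 2. By taking disjoint copies, we may assume that both graphs have $n$ vertices.

Form the disjoint union of $G_0$ and $G_1$, and let actuator $i$ act on every state of $G_i$. For recovery, these actuators are the candidates and no input is initially present. For attack, both are initially present. The budget is one.

Suppose exactly one formula is unsatisfiable, say formula $1$, and both reductions succeed. By Lemma 1, m-dim is at least $2(1-\varepsilon)n$ when actuator $1$ is present. It is at most $(3/2+\varepsilon)n$ when actuator $1$ is absent.

For small enough $\varepsilon$, a recovery with ratio above $3/4$ must therefore add actuator $1$. Likewise, an attack with ratio below $4/3$ must remove it. Either algorithm identifies the unsatisfiable formula with probability at least $0.9^2\cdot\frac23=0.54$. A majority vote over independent repetitions makes the error exponentially small.

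We now use Selman's self-reduction [26]. Given a formula, fix its variables one at a time. At each step, compare the two restricted formulas and discard the one reported to be unsatisfiable. If both are satisfiable, either choice is safe. Finally, check the resulting assignment. This finds a satisfying assignment with high probability whenever one exists, so NP = RP. ∎

### Proof of Theorem 4

The number $4\Phi$ is an integer between $0$ and $5n$, and it is computable in polynomial time. So the algorithm makes at most $5n$ swaps. Let $J$ be its output. Since $f$ is monotone, there is an optimal set $J^*$ with $|J^*|=|J|$.

We first find a bijection $\pi:J\setminus J^*\to J^*\setminus J$ such that
$$\sum_{j\in J\setminus J^*}\big(\rho(J-j+\pi(j))-\rho(J)\big)\ge\rho(J^*)-\rho(J).\tag{10}$$
Up to an additive constant, $\rho$ is the rank function of a contraction of a transversal matroid. Contract $J\cap J^*$ as well, and let $I$ and $I^*$ be bases of $J\setminus J^*$ and $J^*\setminus J$. The right side of (10) equals $|I^*|-|I|$.

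- If $|I^*|\ge|I|$, choose $Q\subseteq I^*$ such that $I\cup Q$ is independent and has size $|I^*|$. By (F3), there is a bijection $I\to I^*\setminus Q$ whose swaps do not lower the rank. Extend it arbitrarily. The other swaps keep $I$, so they do not lower the rank, and those that insert an element of $Q$ raise it.
- If $|I^*|<|I|$, choose $Q\subseteq I$ such that $I^*\cup Q$ is independent and has size $|I|$. By (F3), there is a bijection $I\setminus Q\to I^*$ whose swaps do not lower the rank. Extend it arbitrarily. Only the swaps that remove an element of $Q$ can lower the rank, each by at most one.

This proves (10).

Divide the components into three classes: those reached under $J^*$ but not under $J$, those reached under $J$, and the rest. Let $a$, $b$ and $c$ be the sums of $\rho_C$ over these classes. Each component in the first class is gained in at least one of the swaps. Each component in the second is lost in at most one. Since no swap increases $\Phi$, (10) gives
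$$4\big(\rho(J)-\rho(J^*)\big)\ge a-b.$$

Let $\omega\le c/2$ be the sum of $\omega_C$ over the third class. By Lemma 1,
$$f(J)\ge\rho(J)-a/2-\omega,\qquad f(J^*)\le\rho(J^*)-\omega.$$
Also $\rho(J^*)\ge\text{t-rank}(\bar A)=a+b+c$. Therefore
$$\begin{aligned}4f(J)-3f(J^*)&\ge\rho(J^*)+4\big(\rho(J)-\rho(J^*)\big)-2a-\omega\\&\ge(a+b+c)+(a-b)-2a-c/2\ \ge\ 0.\qquad∎\end{aligned}$$
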